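\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,latexsym}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\newcommand{\cU}{\mathcal U}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\ind}{\mathbf 1}
\newcommand{\ep}{\epsilon}
\newcommand{\te}{\hfill $\Box$}

\title{On the optimality of the best stationary policy for average Markov decision processes with costs unbounded on both sides}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Xia, Guo and Cao showed that an ergodic countable-state Markov
decision process with finite action sets, bounded rates and bounded
backward jumps has a best deterministic stationary policy when its
steady-state series converge uniformly. The cost may be unbounded on
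both sides. We show that this policy need not be optimal among all
policies. We construct a queue that meets all their assumptions, with
single departures and arrivals in batches of at most two, in which
every stationary policy has average cost zero while a time-dependent
policy has negative expected average cost. A second example, with
jumps of length at most four, also has a uniform geometric drift. For
processes with bounded forward jumps we then find the exact limit, in
terms of a quantity $\beta(j)$ that compares the jumps over state $j$
with the corresponding sequences of unit steps. If
$\limsup\beta(j)<\infty$, their assumptions give optimality among all
history-dependent policies; neither the bound on backward jumps nor
absolute convergence is needed. Every upper bound on $\beta(j)$ whose
upper limit is infinite admits a counterexample.
\end{abstract}
\textbf{Keywords}: Markov decision process, countable states, average
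cost, conditional convergence, batch arrivals

\section{Introduction}\label{sec_intro}
In a finite Markov decision process (MDP), a policy that is best among
the stationary ones is also best among those that use the time, the
history or randomization \citep{Puterman94}. With countably many
states and the long-run average criterion, there are two separate
questions. The first is whether a best stationary policy exists. The
second is whether a policy of another kind does better.
\cite{FisherRoss68} give an ergodic MDP in which a nonstationary
policy is better than each stationary one. \cite{Ross71} shows that,
in general, even randomized stationary policies need not be nearly
optimal.

The usual sufficient conditions answer both questions together. One
group of results assumes a cost that is bounded below, such as those
of \cite{Sennott89} and \cite{Feinberg12}. Another group allows both
signs and controls the absolute value of the cost. \cite{Hordijk74}
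does so by a Lyapunov function, and \cite{Federgruen79} by the
expected absolute cost of returning to a finite set. \cite{Guo06} and
\cite{Guo09} bound the absolute cost by a weight function with a
geometric drift. For bounded costs, \cite{Cavazos92} show that
Hordijk's condition is equivalent to continuity of the steady-state
distribution in the policy. For MDPs that move upward by at most one
state at a time, \cite{Wijngaard86} solve the optimality equation by a
forward recursion.

\cite{Xia20} take a different route. They make the deterministic
stationary policies a compact metric space, and prove that the
steady-state cost is continuous on it when two series converge
uniformly. Their cost series carries no absolute values, so large
costs and large rewards at neighboring states may cancel. Indeed, they
point to alternating holding costs in a queue as an advantage of the
method. Their theorem answers the first question. It makes no
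comparison with nonstationary policies, and the results above do not
supply one when the convergence depends on cancellation.

In this paper, we determine how far their theorem can be strengthened
in this direction. We first construct MDPs that satisfy all their
assumptions and in which a time-dependent policy beats every
stationary policy by a fixed margin. Unlike in the example of Fisher
and Ross, the steady-state distributions are tight and the stationary
cost is continuous; it is even constant. In Theorem~\ref{thm_geo}
there is a weight function $V$ with a uniform geometric drift, and the
absolute cost is at most $V^\gamma$ for any prescribed $\gamma>1$. In
Theorem~\ref{thm_queue} the MDP is a birth-death process, except that
two customers may arrive together at an arbitrarily sparse infinite
set of states.

We then prove a matching positive result for ergodic MDPs with bounded
rates, bounded forward jumps and uniformly convergent series. If
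jumping over a state is at most a bounded factor more likely than
walking through it, the best stationary policy is optimal among all
policies (Theorem~\ref{thm_pos}). This covers single arrivals, and
bounded batch arrivals when the rate of single arrivals is bounded
away from zero. The positive and negative parts of the cost may both
have infinite steady-state mean, a case not covered by any average
optimality theorem that we know. The bounded factor cannot be replaced
by any unbounded function of the state (Theorem~\ref{thm_iff}).

Section~\ref{sec_basic} gives the model and the first example.
Section~\ref{sec_queue} treats the queue with batch arrivals.
Section~\ref{sec_general} proves the positive result and the
equivalence, and Section~\ref{sec_conclusion} concludes.

\section{The Basic Idea}\label{sec_basic}
We consider a continuous-time MDP on $\cS=\{0,1,\dots\}$ with finite
action sets $\cA(i)$, cost rates $f(i,a)$ and transition rates
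$q^a(i,j)$. We write
\[
q^a(i):=-q^a(i,i)=\sum_{j\ne i}q^a(i,j),\qquad
Q^aw(i):=\sum_j q^a(i,j)w(j).
\]
The set $\cU=\times_i\cA(i)$ of deterministic stationary policies is
compact in the product topology, which is the topology of the metric
used by \cite{Xia20}. Ergodic means irreducible and positive
recurrent. For an ergodic policy $u$, let $\pi(i,u)$ be the
steady-state distribution and $\nu(i,u):=\pi(i,u)/\pi(0,u)$.

\begin{assumption}\label{ass_xgc}
\begin{enumerate}
\item[(a)] There is $\Lambda<\infty$ with $q^a(i)\le\Lambda$ for all
$i$ and $a$.
\item[(b)] Every $u\in\cU$ is ergodic.
\item[(c)] Both of the following limits exist uniformly in $u\in\cU$:
\begin{equation}\label{eq_series}
Z(u):=\lim_{n\to\infty}\sum_{i=0}^n\nu(i,u),\qquad
\eta(u):=\lim_{n\to\infty}\sum_{i=0}^n\pi(i,u)f(i,u(i)).
\end{equation}
\end{enumerate}
\end{assumption}

Theorem~2 of \cite{Xia20} states that $\eta$ attains its minimum on
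$\cU$ if Assumption~\ref{ass_xgc} holds and the backward jumps have
bounded length. Our counterexamples have bounded jumps in both
directions. Our positive result needs only the forward bound.

\begin{assumption}\label{ass_fwd}
There is an integer $B$ such that $q^a(i,j)=0$ whenever $j>i+B$.
\end{assumption}

A general policy $\sigma$ selects at each time $t$ a distribution on
the actions at the current state $X(t)$, as a measurable function of
$t$ and the history. Rates and costs are averaged over this
distribution; see \cite{Feinberg22}. The policy is Markov if it
depends only on $t$ and $X(t)$, and stationary if it depends only on
$X(t)$. With $a(t)$ denoting the action, let
\[
J_T(x,\sigma):=\E\Big\{\int_0^T f(X(t),a(t))\,dt\ \Big|\ X(0)=x\Big\}.
\]
We say that the costs are \emph{well defined} if this expectation is
finite with $|f|$ in place of $f$, for all $T$, $x$ and $\sigma$. A
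policy is \emph{average optimal} if it minimizes
$\limsup_{T\to\infty}J_T(x,\sigma)/T$ over all policies, for every
$x$. We use two standard consequences of Dynkin's formula.

\begin{lemma}\label{lem_dynkin}
Let Assumptions~\ref{ass_xgc}(a) and \ref{ass_fwd} hold. Fix a
function $w\ge0$, a policy and an initial state $x$.
\begin{enumerate}
\item[(a)] If $Q^aw\le\alpha w+b$ for all actions, where
$\alpha\in\mathbb R$ and $b\ge0$, then
$\E w(X(t))\le e^{\alpha t}w(x)+b\int_0^te^{\alpha s}ds$.
\item[(b)] If $c(i,a)+Q^aw(i)\le0$ for all $i,a$, and
$\E\int_0^t|c(X(r),a(r))|dr<\infty$, then
$\E\int_s^tc(X(r),a(r))dr\le\E w(X(s))$ for $0\le s\le t$.
\end{enumerate}
\end{lemma}
{\it Proof:} Stop the process when it first exceeds $n$. The stopped
process has finitely many states, and the stopping times tend to
infinity with $n$. For (a), apply Dynkin's formula to
$e^{-\alpha t}w(X(t))$ and use Fatou's lemma. For (b) with $s=0$,
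apply it to $w$, drop the nonnegative terminal term and use dominated
convergence. For $s>0$, first condition on the history up to $s$. \te

\medskip
We call an MDP a \emph{counterexample} if it has the following three
properties.
\begin{enumerate}
\item[(C1)] Assumption~\ref{ass_xgc} holds, the jumps have bounded
length, each state has at most two actions, and the costs are well
defined.
\item[(C2)] Every stationary policy $u$, randomized or not, is ergodic
and satisfies $\sum_i\pi(i,u)|f(i,u(i))|\le3$ and $\eta(u)=0$.
\item[(C3)] There are a deterministic Markov policy $\sigma$ and a
constant $\kappa>0$ such that
$\limsup_{T\to\infty}J_T(x,\sigma)/T\le-\kappa$ for every $x$.
\end{enumerate}
Property (C2) implies $J_T(x,u)/T\to0$ by dominated convergence,
because $\Pb(X(t)=i)$ tends to $\pi(i,u)$ and is at most
$\pi(i,u)/\pi(x,u)$. Thus every $u\in\cU$ is optimal in the sense of
\cite{Xia20}, but no stationary policy is within less than $\kappa$ of
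the optimal average cost.

The idea of the constructions is that a reward and a cost may be
adjacent in the series (\ref{eq_series}) and yet far apart in time. An
action takes a loan, and the loan is repaid later at a neighboring
state. A stationary policy gains nothing from this. A time-dependent
policy can move to loans of longer and longer duration, so that its
expected debt grows linearly, as in a Ponzi scheme. To keep the series
absolutely convergent, taking a loan reduces the chance of reaching
the later ones. This last device is adapted from \cite{FisherRoss68}.

\begin{theorem}\label{thm_geo}
For every $\gamma>1$ there is a counterexample with jumps of length at
most $4$, finitely many distinct rates, and a function $V\ge1$ such
that, for all $i$ and $a$,
\begin{equation}\label{eq_drift}
Q^aV(i)\le-\tfrac12V(i)+9\cdot\ind\{i=0\},\qquad |f(i,a)|\le V(i)^\gamma .
\end{equation}
\end{theorem}
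{\it Proof:} Choose $\lambda\in(0,1)$ with $\lambda^{\gamma-1}\le1/4$.
Put $\rho=\lambda/4$ and $n_k=4^k$ for $k\ge1$. For $n\ge1$ and
$r\in\{1,2,3,4\}$, write $(n,r)$ for the state $4(n-1)+r$, and call
$n$ its level and $r$ its phase. Every pair $(0,r)$ denotes state $0$.

State $0$ jumps to $(1,4)$ at rate $\lambda$. For $r\le3$, state
$(n,r)$ jumps to $(n-1,r)$ at rate $v_r$, where $v_1=4$ and
$v_2=v_3=1$. State $(n,4)$ jumps to $(n+1,4)$ at rate $\lambda_n$, to
each of $(n,1)$ and $(n,2)$ at rate $e_n$, and to $(n,3)$ at rate
$4-\lambda_n-2e_n$. Only the states $(n_k,4)$ have a choice of action
$a\in\{0,1\}$, and
\[
(\lambda_n,e_n)=
\begin{cases}
(\lambda(1-a/2),\,a)& \text{if } n=n_k \text{ for some } k,\\
(\lambda,\,1)& \text{if } n=2n_k \text{ for some } k,\\
(\lambda,\,0)& \text{otherwise.}
\end{cases}
\]
Let $g(n)=\rho^{-n_k}/n_k$ if $n_k/2<n\le n_k$ for some $k$, and
$g(n)=0$ otherwise. The cost rate is $-4g(n)$ at $(n,1)$, $g(n)$ at
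$(n,2)$, and zero elsewhere.

First, we check (\ref{eq_drift}). Let $\bar n$ be the least power of
two with $\bar n\ge n$. Set $V(0)=1$ and
\[
V(n,1)=V(n,2)=2^n\lambda^{-\bar n},\qquad V(n,3)=2^n,\qquad
V(n,4)=4(2/\lambda)^n .
\]
A jump from a state in phase $1$, $2$ or $3$ at least halves $V$, so
$Q^aV\le-V/2$ there. A jump from phase $4$ to another phase divides
$V$ by at least $4$, since $e_n>0$ only if $\bar n=n$. Hence
$Q^aV\le(2+1-4)V$ in phase $4$. Also $Q^aV(0)\le8$. Wherever
$f\ne0$, we have
$|f|\le(4/\lambda)^{\bar n}\le\lambda^{-\gamma\bar n}\le V^\gamma$.
This proves (\ref{eq_drift}). No jump multiplies $V$ by more than
$8/\lambda$, so Lemma~\ref{lem_dynkin}(a) applies to $V^\gamma$ and
the costs are well defined.

Next, consider a stationary policy $u$ that uses action $1$ at
$(n_k,4)$ with probability $u_k$. It is irreducible, because of the
jumps at the levels $2n_k$. With $\Pi_n:=\prod_{k:\,n_k<n}(1-u_k/2)$,
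the balance equations are solved by $\nu(0)=1$ and
\begin{gather*}
\nu(n,4)=\rho^n\Pi_n,\qquad
4\nu(n,1)=\nu(n,2)=\Phi_n:=\sum_{m\ge n}e_m\nu(m,4),\\
\nu(n,3)=\sum_{m\ge n}(4-\lambda_m-2e_m)\nu(m,4).
\end{gather*}
All these values are at most $8\rho^n$. So $u$ is ergodic and the
first series in (\ref{eq_series}) converges uniformly. The terms of
$\sum\nu f$ at $(n,1)$ and $(n,2)$ are $-g(n)\Phi_n$ and $g(n)\Phi_n$,
and
\[
g(n)\Phi_n\le\frac{u_k\Pi_{n_k}+2\rho^{n_k}}{n_k}\le\frac2n,
\qquad n_k/2<n\le n_k .
\]
Thus the partial sums tend to zero uniformly. Since
$u_k\Pi_{n_k}=2(\Pi_{n_k}-\Pi_{n_{k+1}})$, we also have
$\sum\nu|f|\le\sum_k(u_k\Pi_{n_k}+2\rho^{n_k})\le3$. Multiplying by
$\pi(0,u)\le1$ gives (C1) and (C2).

Finally, let $\sigma$ use action $1$ at $(n_k,4)$ exactly when
$t<4n_k$. Let $N(\cdot)$ be a Poisson process of rate one, and put
\[
G_m(s):=\sum_{j=0}^{m-1}g(m-j)\,\Pb(N(s)>j).
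\]
During its first $s$ time units, a descent from level $m$ in phase $r$
spends expected time $\Pb(N(v_rs)>j)/v_r$ at level $m-j$. Its expected
cost is therefore $-G_m(4s)$ in phase $1$ and $G_m(s)$ in phase $2$.
The two phases are entered at the same rate $e_m(t)$, so
\begin{equation}\label{eq_descents}
J_T(x,\sigma)\le C_x-\sum_{m}\int_0^T\Pb(X(t)=(m,4))\,e_m(t)
\big[G_m(4(T-t))-G_m(T-t)\big]dt,
\end{equation}
where $C_x$ bounds the expected cost of a descent starting from $x$.
Every bracket is nonnegative. For large $T$, take $n=n_k$ with
$n\le T<4n$, and keep only $m=n$ and $t\in I:=[T-n/8,\,T-n/16]$. There
$e_n(t)=1$, and the bracket is at least
\begin{equation}\label{eq_bracket}
g(n)\big[\E\min\{N(n/4),n/2\}-\E\min\{N(n/8),n/2\}\big]
=g(n)\big(n/8+o(n)\big)\ge\rho^{-n}/10 .
\end{equation}

It remains to bound the time spent at $(n,4)$ during $I$. Let
$I':=[T-23n/64,\,T-21n/64]\subset[T/2,T]$. By (\ref{eq_drift}) and
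Lemma~\ref{lem_dynkin}(a), $\E V(X(s))\le V(x)+18$ for all $s$.
Lemma~\ref{lem_dynkin}(b) with $c=1/2-9\cdot\ind\{i=0\}$ then gives,
for large $T$,
\[
\int_{I'}\Pb(X(s)=0)\,ds\ge\frac{n/64-V(x)-18}{9}\ge\frac n{600}.
\]
After time $T/2$, action $1$ is not used at the levels $n_l$ with
$l\le k-2$. The product of the $n$ rates on the way from $0$ to
$(n,4)$ is then at least $\lambda^n/2$, and every state $(m,4)$ with
$m\ge1$ has total rate $4$. Hence, for $t\in I$,
\[
\Pb(X(t)=(n,4))\ge\frac{\rho^n}{2}\int_{I'}\Pb(X(s)=0)\chi_n(t-s)\,ds,
\qquad \chi_n(y):=\frac{4^ny^{n-1}e^{-4y}}{(n-1)!}.
\]
For $s\in I'$, the interval $I-s$ contains $[n/4-n/64,\,n/4+n/64]$. By
the law of large numbers, the density $\chi_n$ gives this interval
mass at least $1/2$ for large $n$. So
$\int_I\Pb(X(t)=(n,4))dt\ge\rho^nn/2400$. With (\ref{eq_descents}) and
(\ref{eq_bracket}), we obtain $J_T(x,\sigma)\le C_x-n/24000$. Since
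$n>T/4$, (C3) holds with $\kappa=10^{-5}$. \te

\medskip
With $\gamma=1$, (\ref{eq_drift}) is a standard weight function
condition and no counterexample exists; see Remark~2 below.

\section{Batch Arrivals in Queueing Systems}\label{sec_queue}
In the example above, the process can pass a state on its way up
without visiting it. We now measure this effect. For $u\in\cU$, let
$p^u(i,j):=q^{u(i)}(i,j)/q^{u(i)}(i)$ for $j\ne i$, and $p^u(i,i):=0$,
be the transition probabilities of the jump chain. For $j\ge1$, define
\begin{equation}\label{eq_beta}
\beta(j):=\sup_{u\in\cU}\ \sum_{i,l:\ i<j<l}
\frac{p^u(i,l)}{p^u(i,i+1)\,p^u(i+1,i+2)\cdots p^u(l-1,l)},
\end{equation}
with $0/0=0$ and $y/0=\infty$ for $y>0$. Each term compares a jump
over $j$ with the path of unit steps between the same two states.

A queue with single arrivals has $\beta\equiv0$. If
Assumptions~\ref{ass_xgc}(a) and \ref{ass_fwd} hold and
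$q^a(i,i+1)\ge\underline q>0$ for all $i$ and $a$, then
$\beta(j)\le B(\Lambda/\underline q)^B$. The next theorem shows that a
counterexample exists as soon as $\beta$ is allowed to be unbounded,
however slowly or rarely it grows.

\begin{theorem}\label{thm_queue}
Let $b_1,b_2,\dots\in[0,\infty]$ satisfy $\limsup_jb_j=\infty$. There
is a counterexample whose jumps all lie in $\{-1,+1,+2\}$ and which
has $\beta(j)\le b_j$ for all $j$.
\end{theorem}
{\it Proof:} Choose states $s_k$, $k\ge1$, with $s_1\ge2$,
$s_{k+1}\ge s_k+3$ and $b_{s_k}\ge4\cdot16^k$. Put $d_k=s_k-1$, and
call the states other than the $d_k$ and $s_k$ ordinary. Let
\[
\lambda_i=2^{-i-3},\quad \ep_k=\frac1{k+1},\quad \delta_k=4^{-k},\quad
T_k=8^ks_{(k+1)^2},\quad \theta_k=\frac{\lambda_{d_k}}{T_k}.
\]
The state is the number of customers. They leave one at a time, at
rate $1/T_k$ in state $s_k$ and at rate $1$ in all other positive
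states. Single customers arrive at rate $\lambda_i$ in an ordinary
state $i$, and at rate $\delta_k^3/T_k$ in state $s_k$. Only the
states $d_k$ have a choice of action $a\in\{0,1\}$. There, pairs
arrive at rate $z_k(a)$ and single customers at rate $y_k(a)-z_k(a)$,
where
\begin{equation}\label{eq_yz}
y_k(a)=\theta_k\big(a+(1-a)\delta_k\big),\qquad
z_k(a)=\delta_k^2\theta_k(1-a\ep_k)-\delta_k^3y_k(a).
\end{equation}
Since $\delta_k\theta_k\le y_k(a)\le\theta_k$ and $\ep_k\le1/2$, we
have
\begin{equation}\label{eq_z}
0<(1-2\delta_k)\,\delta_k^2\theta_k(1-a\ep_k)\le z_k(a)
\le\delta_k^2\theta_k\le\delta_ky_k(a).
\end{equation}
So the rates just listed are positive, and all total rates are at most
$2$. Only the states $s_k$ can be jumped over, and
\[
\beta(s_k)=\max_a\frac{z_k(a)}{y_k(a)-z_k(a)}\cdot
\frac{1+\delta_k^3}{\delta_k^3}\le\frac4{\delta_k^2}\le b_{s_k}.
\]

Define an increasing function $\psi$ by $\psi(0)=1$ and
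\[
\psi(i+1)=\frac{\psi(i)}{\lambda_i}\ \ (i\text{ ordinary}),\qquad
\psi(s_k)=\frac{\psi(d_k)}{\theta_k},\qquad
\psi(s_k+1)=\frac{\psi(s_k)}{\delta_k^2}.
\]
The size of the $k$th loan is $L_k:=\ep_k\psi(s_k)$. The cost rate is
\[
f(d_k,a)=-y_k(a)L_k,\qquad f(s_k)=L_k/T_k,
\]
and zero in ordinary states. From the definitions and (\ref{eq_z}),
$|f|\le\psi$ and $Q^a\psi\le2\psi$. By Lemma~\ref{lem_dynkin}(a), the
costs are well defined.

First, consider a stationary policy $u$ that uses action $1$ at $d_k$
with probability $u_k$. Rates and costs are affine in $a$, so we may
substitute $a=u_k$. Equating the upward and downward flows across each
cut gives $\nu(i+1)=\lambda_i\nu(i)$ for ordinary $i$, and
\[
\nu(s_k)=T_ky_k(u_k)\nu(d_k),\qquad
\nu(s_k+1)=\delta_k^2\theta_k(1-u_k\ep_k)\nu(d_k).
\]
Hence $\nu(i)\le2^{-i}$, so $u$ is ergodic and the first series in
(\ref{eq_series}) converges uniformly. Moreover,
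$\nu(d_k)=\Pi_k/\psi(d_k)$, where now
$\Pi_k:=\prod_{l<k}(1-u_l\ep_l)$. The terms of $\sum\nu f$ at $d_k$
and $s_k$ are $-m_k$ and $m_k$, with
\[
m_k=\ep_k\Pi_k\big(u_k+(1-u_k)\delta_k\big)
\le\min\{\ep_k,\ \Pi_k-\Pi_{k+1}+\delta_k\}.
\]
The partial sums therefore tend to zero uniformly, and
$\sum\nu|f|\le8/3$. This proves (C1) and (C2).

Next, let $\sigma$ use action $1$ at $d_k$ exactly when $t\le T_k$. If
$h_k$ is the indicator of $\{i\ge s_k\}$, then $f=-\sum_kL_kQ^ah_k$,
and the summands have disjoint supports. Dynkin's formula for the
bounded functions $h_k$ gives
\begin{equation}\label{eq_debt}
J_T(x,\sigma)=\sum_{k:\,s_k\le x}L_k-\sum_kL_k\,\Pb(X(T)\ge s_k).
\end{equation}
The function $W(i):=\sum_{j=1}^i1/q(j,j-1)$ satisfies
$Q^aW(i)\le1/8-\ind\{i\ge1\}$. Indeed, arrivals contribute
$\lambda_i$ in an ordinary state, at most $2\lambda_{d_k}$ in $d_k$,
and $\delta_k^3/T_k$ in $s_k$. By Lemma~\ref{lem_dynkin}(b), the
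expected time outside $0$ up to $T/2$ is at most $T/16+W(x)$. So, for
large $T$,
\begin{equation}\label{eq_empty}
\int_{T/4}^{T/2}\Pb(X(t)=0)\,dt\ge T/8 .
\end{equation}

Take $K\ge2$ with $T_{K-1}<T\le T_K$, and fix $k$ with $K\le k\le K^2$.
Consider the following event. The process leaves $0$ at a time in
$[T/4,T/2]$. It then moves only upward, jumps over
$s_1,\dots,s_{k-1}$, and enters $s_k$ within a further time $T/4$.
Then it stays in $s_k$ until time $T$.

During $[T/4,T]$ the policy uses action $0$ at $d_l$ for $l\le K-2$,
because $T_l\le T_{K-1}/8$, and it uses action $1$ at $d_k$. By
(\ref{eq_z}) and the definition of $\psi$, the product of the rates of
the required jumps is at least
\[
\frac1{2\psi(s_k)}\prod_{l<k}(1-2\delta_l)\prod_{l=K-1}^{k-1}(1-\ep_l)
\ge\frac{K-1}{6k\,\psi(s_k)}.
\]
Each intermediate state $i$ on the path has total rate at most
$1+\lambda_i$, and there are fewer than $s_{K^2}<T/8$ such states. By
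Markov's inequality for a sum of exponential times, integration over
their holding times $t_i$ contributes at least
\[
\int_{\sum t_i\le T/4}\ \prod_ie^{-(1+\lambda_i)t_i}\,dt_i
\ge\frac12\prod_i\frac1{1+\lambda_i}\ge\frac{e^{-1/4}}2 .
\]
The total rate in $s_k$ is at most $2/T_k\le2/T$, so the final stay
has probability at least $e^{-2}$. Combining these bounds with
(\ref{eq_empty}), and using $96e^{9/4}<1000$, we get
\begin{equation}\label{eq_loan}
L_k\,\Pb(X(T)=s_k)\ge\frac T{1000}\cdot\ep_k\cdot\frac{K-1}k .
\end{equation}
As $T\to\infty$ we have $K\to\infty$, and
\[
\sum_{k=K}^{K^2}\ep_k\frac{K-1}k
=(K-1)\Big(\frac1K-\frac1{K^2+1}\Big)\to1 .
\]
By (\ref{eq_debt}), (C3) holds with $\kappa=10^{-3}$. \te

\medskip
\noindent\textbf{Remark~1.} Under Assumption~\ref{ass_xgc}, the series
$\eta(u)$ need not even be the long-run average cost of $u$. In the
queue above, keep only action $1$ and delete the factor $1-a\ep_k$
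from (\ref{eq_yz}). The bounds on $\beta$, $\nu$, $\psi$ and $W$ still
hold. Now $m_k=\ep_k$, so Assumption~\ref{ass_xgc} holds with
$\eta=0$. Inequality (\ref{eq_loan}) holds without the factor
$(K-1)/k$. Since $\sum_{k=K}^{K^2}\ep_k\to\infty$, this uncontrolled
queue has $J_T/T\to-\infty$. \te

\section{More General Cases}\label{sec_general}
We now show that neither failure occurs under the following condition.

\begin{assumption}\label{ass_beta}
There are $j_0\ge1$ and $b<\infty$ with $\beta(j)\le b$ for all
$j\ge j_0$.
\end{assumption}

Assumptions~\ref{ass_xgc}--\ref{ass_beta} are in force in the next
three lemmas. The counterexamples gain from excursions that are
unfinished at time $T$, so we study excursions that are stopped early.

Fix $u\in\cU$ and a finite set $D\subset\cS$ containing $0$. Start at
$0$, and let $\tau$ be the time of the first jump into
$\{0\}\cup(\cS\setminus D)$. Define
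\[
\nu_D(i,u):=q^{u(0)}(0)\,\E\int_0^\tau\ind\{X(t)=i\}\,dt .
\]
The same formula with $D=\cS$ gives $\nu(i,u)$. Thus
$0\le\nu_D\le\nu$, $\nu_D(0,u)=1$, and $\nu_D$ vanishes outside $D$.
Counting the jumps into and out of a state $j\ne0$ gives
\begin{equation}\label{eq_sub}
\sum_i\nu_D(i,u)\,q^{u(i)}(i,j)\ge0,\quad\text{with equality if } j\in D .
\end{equation}
Stopping multiplies the $i$th term of a steady-state series by
$\nu_D(i,u)/\nu(i,u)$. As in Abel's convergence test, conditional
convergence is preserved by multipliers of bounded variation. The next
lemma provides this bound.

\begin{lemma}\label{lem_var}
For all $u$ and $D$, the function $\phi(i):=\nu_D(i,u)/\nu(i,u)$
satisfies
\[
\sum_{i\ge0}|\phi(i)-\phi(i+1)|\le C:=1+2j_0+2B(1+b).
\]
\end{lemma}
{\it Proof:} Write $p=p^u$. The finite measure
$\mu(i):=\nu(i,u)q^{u(i)}(i)$ is invariant for $p$. So the reversed
chain, with probabilities $\tilde p(j,i):=\mu(i)p(i,j)/\mu(j)$, is
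irreducible and recurrent. By (\ref{eq_sub}),
$\phi(j)\le\sum_i\tilde p(j,i)\phi(i)$ for $j\ne0$.

Fix $k>j\ge j_0$. Let $H(i)$ be the probability that the reversed
chain started at $k$ first enters $\{0,\dots,j\}$ at $i$. Since
$0\le\phi\le1$, optional stopping gives
\begin{equation}\label{eq_stop}
\phi(k)\le\sum_{i\le j}H(i)\phi(i).
\end{equation}
Let $\Gamma(l,k)$ be the sum of the $p$-probabilities of all finite
paths from $l$ to $k$ that stay above $j$, including the path of
length zero if $l=k$. Reversing paths, we have
\begin{equation}\label{eq_H}
\mu(k)H(i)=\mu(i)\sum_{l>j}p(i,l)\Gamma(l,k),\qquad i\le j .
\end{equation}
In particular, $H(i)=0$ for $i<j+1-B$. For $i<j<l$, invariance of
$\mu$ and concatenation of paths give
\[
\mu(j)\ge\mu(i)\prod_{m=i}^{j-1}p(m,m+1),\qquad
\Gamma(j+1,k)\ge\Gamma(l,k)\prod_{m=j+1}^{l-1}p(m,m+1).
\]
Consequently,
\[
\mu(i)\Gamma(l,k)\prod_{m=i}^{l-1}p(m,m+1)
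\le\mu(j)p(j,j+1)\Gamma(j+1,k)\le\mu(k)H(j).
\]
Multiply by the $(i,l)$ term of (\ref{eq_beta}) and sum over $i<j<l$.
By (\ref{eq_H}), this gives $1-H(j)\le bH(j)$, that is,
$H(j)\ge1/(1+b)$.

Let $\bar\phi(n):=\max_{i\ge n}\phi(i)$, with $\bar\phi(n)=1$ for
$n\le0$. From (\ref{eq_stop}),
\[
\phi(k)\le\bar\phi(j+1-B)-\frac{\bar\phi(j+1-B)-\phi(j)}{1+b}.
\]
Taking the maximum over $k>j$, we obtain
\[
0\le\bar\phi(j)-\phi(j)\le\bar\phi(j+1-B)-\phi(j)
\le(1+b)\big[\bar\phi(j+1-B)-\bar\phi(j+1)\big].
\]
The function $\bar\phi$ decreases from $1$ to $0$, so the brackets sum
to at most $B$. Hence
$\sum_{j\ge0}(\bar\phi(j)-\phi(j))\le j_0+B(1+b)$. The variation of
$\phi$ is at most twice this sum plus the variation of $\bar\phi$,
which is $1$. \te

\begin{lemma}\label{lem_stopped}
Let $c(i,a)$ be such that $S_n(u):=\sum_{i\le n}\nu(i,u)c(i,u(i))$
converges to $S(u)$ uniformly on $\cU$. For every $\ep>0$ there is $N$
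such that
\[
\Big|\sum_i\nu_D(i,u)c(i,u(i))-S(u)\Big|\le\ep
\]
for all $u\in\cU$ and all finite $D\supseteq\{0,\dots,N\}$. Moreover,
$Z$ and $\eta$ are continuous on $\cU$.
\end{lemma}
{\it Proof:} Let $\alpha_N(u)$ be the probability that an excursion
from $0$ leaves $\{0,\dots,N\}$. It depends only on $u(0),\dots,u(N)$,
so it is continuous in $u$. It decreases to zero by recurrence, and
does so uniformly by Dini's theorem.

For $i\ne0$, let $t_i(u)$ be the expected time spent in $i$ before
hitting $0$, starting from $i$. By irreducibility, some simple path
from $i$ to $0$ has positive probability under $u$. This path bounds
$t_i$ for all policies that agree with $u$ along it. By compactness,
$\bar t_i:=\sup_ut_i(u)<\infty$. The strong Markov property gives
\begin{equation}\label{eq_head}
0\le\nu(i,u)-\nu_D(i,u)\le\Lambda\bar t_i\sup_{v\in\cU}\alpha_N(v),
\qquad D\supseteq\{0,\dots,N\}.
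\end{equation}
Each $\nu_D(i,\cdot)$ depends on finitely many actions. So
$\nu(i,\cdot)$ is a uniform limit of continuous functions, and $Z$ and
$\eta$ are continuous by Assumption~\ref{ass_xgc}(c).

Summation by parts and Lemma~\ref{lem_var} give
\begin{align}
\Big|\sum_{i>n}\nu_D(i,u)c(i,u(i))\Big|
&=\Big|\sum_{i>n}\big(S_i(u)-S_n(u)\big)\big(\phi(i)-\phi(i+1)\big)\Big|
\nonumber\\
&\le C\sup_{i>n}|S_i(u)-S_n(u)|. \label{eq_tail}
\end{align}
Choose $n$ so that this bound and $|S_n(u)-S(u)|$ are at most $\ep/3$
for all $u$. Then use (\ref{eq_head}) to choose $N$ so that the sum
over $i\le n$ is within $\ep/3$ of $S_n(u)$. \te

\medskip
The passage from stationary policies to all policies is made through
an optimal stopping problem.

\begin{lemma}\label{lem_w}
In Lemma~\ref{lem_stopped}, suppose that $\sup_uS(u)<0$. Then there is
a finite function $w\ge0$ with $c(i,a)+Q^aw(i)\le0$ for all $i$ and
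$a$.
\end{lemma}
{\it Proof:} Choose $N$ so that $\sum_i\nu_D(i,u)c(i,u(i))\le0$ for
all $u$ and all finite $D\supseteq\{0,\dots,N\}$. For $R>N$, consider
a finite problem on the states $1,\dots,R$. The controller earns $c$
per unit time. The process ends when it reaches $0$ or exceeds $R$,
and the controller may also end it at any state above $N$.

On the jump chain, with rewards $c(i,a)/q^a(i)$, this is a finite
stochastic shortest path problem in which every deterministic
stationary rule terminates almost surely. In such a problem the
maximal expected total reward satisfies Bellman's equation, and one
deterministic stationary rule attains it from all states
\citep{Bertsekas91}. Denote this value by $w_R$, extended by zero at
$0$ and above $R$. Then $w_R(i)\ge0$ for $i>N$, and
\begin{equation}\label{eq_bellman}
c(i,a)+Q^aw_R(i)\le0
\end{equation}
for $1\le i\le R$ and all $a$.

Inequality (\ref{eq_bellman}) also holds at $i=0$. To see this, let
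$D$ consist of $0$ and the states where the optimal rule continues.
Let $u\in\cU$ agree with that rule on $D\setminus\{0\}$ and have
$u(0)=a$. Then
\[
c(0,a)+Q^aw_R(0)=\sum_i\nu_D(i,u)c(i,u(i))\le0 .
\]

The functions $w_R$ increase with $R$, because in a larger problem one
may stop at all states above $R$. Hence $w_R+C_0\ge0$ for a constant
$C_0$ that does not depend on $R$. For $i\le R$ and $j\ne i$,
(\ref{eq_bellman}) implies
\[
q^a(i,j)\big(w_R(j)+C_0\big)\le\Lambda\big(w_R(i)+C_0\big)+|c(i,a)| .
\]
Since $w_R(0)=0$ and every state can be reached from $0$, it follows
that $w:=C_0+\lim_Rw_R$ is finite everywhere. Each state has finitely
many successors, so we may pass to the limit in (\ref{eq_bellman}).
\te

\begin{theorem}\label{thm_pos}
Under Assumptions~\ref{ass_xgc}--\ref{ass_beta}, the costs are well
defined and $\eta$ attains its minimum $\eta^*$ on $\cU$. For all
$x\in\cS$ and $u\in\cU$,
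\begin{equation}\label{eq_main}
\lim_{T\to\infty}\frac{J_T(x,u)}T=\eta(u),\qquad
\lim_{T\to\infty}\frac1T\inf_\sigma J_T(x,\sigma)=\eta^*,
\end{equation}
where the infimum is over all policies. In particular, every minimizer
of $\eta$ is average optimal.
\end{theorem}
{\it Proof:} By Lemma~\ref{lem_stopped} and compactness, $Z$ is
bounded, and $\eta$ attains a minimum $\eta^*$ and a maximum
$\bar\eta$. This is the argument of Theorem~1 of \cite{Xia20}. Since
$\nu=Z\pi$, the series $\sum\nu f$ converges uniformly.

Fix $\ep>0$. For each of the functions $c=\eta^*-\ep-f$ and
$c=f-\bar\eta-\ep$, we have $S(u)\le-\ep Z(u)\le-\ep$.
Lemma~\ref{lem_w} gives $w^-,w^+\ge0$ with
\begin{equation}\label{eq_two}
\eta^*-\ep+Q^aw^-(i)\le f(i,a)\le\bar\eta+\ep-Q^aw^+(i).
\end{equation}
Thus $Q^a(w^-+w^+)$ is bounded above by a constant. Also
$Q^aw^\pm\ge-\Lambda w^\pm$, so
$|f|\le|\eta^*|+|\bar\eta|+\ep+\Lambda(w^-+w^+)$. By
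Lemma~\ref{lem_dynkin}(a), the costs are well defined.
Lemma~\ref{lem_dynkin}(b) now gives, for every policy $\sigma$ and
every $T$,
\begin{equation}\label{eq_sandwich}
(\eta^*-\ep)T-w^-(x)\le J_T(x,\sigma)\le(\bar\eta+\ep)T+w^+(x).
\end{equation}
The MDP that has only the action $u(i)$ at each state $i$ also
satisfies the assumptions, and has $\eta^*=\bar\eta=\eta(u)$. For that
MDP, (\ref{eq_sandwich}) gives the first limit in (\ref{eq_main}). The
second follows from the lower bound in (\ref{eq_sandwich}) and the
first limit for a minimizer of $\eta$. \te

\begin{example}
Take the group-server queue of \cite{Xia20} with arrival rate
$\lambda<\mu_1$, where every action at a positive state serves at rate
at least $\mu_1$ and the rate $\mu_1$ itself is available. The
operating costs are bounded. Let the holding cost be $h(0)=0$ and
$h(n)=(-1)^n(\mu_1/\lambda)^n/n$. The sequence
$\nu(n,u)(\mu_1/\lambda)^n$ is nonincreasing and at most $1$. So
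$\sum\nu h$ is an alternating series whose tail after $n$ is at most
$1/n$ in absolute value, and Assumption~\ref{ass_xgc} holds. Since
$\beta\equiv0$, an average optimal stationary policy exists. Under the
policy that always serves at rate $\mu_1$, the positive and negative
parts of the cost both have infinite steady-state mean. \te
\end{example}

\noindent\textbf{Remark~2.} Assumption~\ref{ass_beta} is used only for
(\ref{eq_tail}). If $\sum\pi|f|$ converges uniformly, that tail is
small simply because $\nu_D\le\nu$, and Theorem~\ref{thm_pos} holds
under Assumptions~\ref{ass_xgc} and \ref{ass_fwd} alone. This is the
classical case, in the spirit of \cite{Hordijk74}. By
Assumption~\ref{ass_xgc}(c) it includes all costs bounded on one side,
so a counterexample must have costs unbounded on both sides. It also
includes (\ref{eq_drift}) with $\gamma=1$. There, away from $0$, mean
holding times are at most $2$ and each jump multiplies the expectation
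of $V$ by at most $1-1/(2\Lambda)$. An excursion needs more than $n/B$
jumps to exceed $n$, so the tails of $\sum\nu V$ decay geometrically,
uniformly in $u$. \te

\medskip
\noindent\textbf{Remark~3.} For $B=1$, the limits (\ref{eq_main}) do
not require uniform convergence. Suppose that
Assumption~\ref{ass_xgc}(a) and (b) hold, that the series $\eta(u)$
converges for each $u$, and that $\eta$ is bounded. Take $\eta^*$ and
$\bar\eta$ to be its infimum and supremum, and let $c$ be either
function in the proof of Theorem~\ref{thm_pos}. Following the forward
recursion of \cite{Wijngaard86}, put $w(0)=0$ and determine $w(i+1)$
from $\max_a\{c(i,a)+Q^aw(i)\}=0$. This is possible because
irreducibility gives $q^a(i,i+1)>0$. Let $u$ attain these maxima. For
$D=\{0,\dots,n\}$, (\ref{eq_sub}) gives
\[
\sum_i\nu_D(i,u)c(i,u(i))=-\nu_D(n,u)\,q^{u(n)}(n,n+1)\,w(n+1).
\]
By Lemma~\ref{lem_stopped} for the single policy $u$, the left side
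tends to $S(u)<0$. So $w$ is bounded below. Adding a constant gives
the functions in (\ref{eq_two}), and (\ref{eq_main}) follows as
before, using near-minimizers of $\eta$. \te

\medskip
Combining the last two sections gives the exact limit.

\begin{theorem}\label{thm_iff}
Let $b_1,b_2,\dots\in[0,\infty]$, and consider the MDPs that satisfy
Assumptions~\ref{ass_xgc} and \ref{ass_fwd} and have $\beta(j)\le b_j$
for all $j$. The following statements are equivalent.
\begin{enumerate}
\item[(a)] $\limsup_jb_j<\infty$.
\item[(b)] In each such MDP, the costs are well defined and some
stationary policy is average optimal.
\item[(c)] In each such MDP, the costs are well defined and
$J_T(x,u)/T\to\eta(u)$ for all $x\in\cS$ and $u\in\cU$.
\end{enumerate}
The same holds if only jumps in $\{-1,+1,+2\}$ are allowed.
\end{theorem}
{\it Proof:} Theorem~\ref{thm_pos} shows that (a) implies (b) and (c).
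If (a) fails, then (b) fails by Theorem~\ref{thm_queue} and (c) fails
by Remark~1. \te

\section{Conclusion}\label{sec_conclusion}
The conditions of \cite{Xia20} yield a best stationary policy, but
they do not make it optimal, or even nearly optimal, among all
policies for the expected average cost. Rare arrivals in pairs are
enough to break the implication, and a uniform geometric drift does
not restore it. For bounded forward jumps, an upper bound on $\beta$
restores it exactly when the bound has a finite upper limit, and the
restriction on backward jumps can then be dropped. This
characterization concerns classes of MDPs: an individual MDP with
unbounded $\beta$ may still have an average optimal stationary policy,
as Remark~2 shows. We do not know whether Theorem~\ref{thm_pos}
remains true for unbounded forward jumps.

\end{document}
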